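# Tight bounds for online vector bin packing with delay and holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online bin packing with opening, delay and holding costs when bins have $d$ capacity constraints. Suppose that the delay cost function of an item is known on its arrival, and that the contents of a bin may be chosen when the bin is released. With no restriction on running time, we show that the optimal competitive ratio is $\Theta(\sqrt d)$ for both deterministic and randomised algorithms. If either assumption is dropped, the ratio grows almost linearly or linearly in $d$. For size-proportional delay costs and zero holding costs, the optimal ratio is $\Theta(\log d/\log\log d)$. We also show that the optimal deterministic ratio exceeds 2 already for $d=1$, which answers a question of Ahlroth, Schumacher and Orponen.

*Keywords:* competitive analysis, online algorithm, vector bin packing, delay costs

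## 1. Introduction

A depot that consolidates shipments must decide which goods travel together and how long they wait for each other. Ahlroth, Schumacher and Orponen [1] modelled this as online bin packing with an *opening cost* for each bin, a *delay cost* for each waiting item and a *holding cost* for each bin in use. They gave a 7-competitive algorithm, and a 3-competitive one for *bilinear* delay costs, which are proportional to both item size and waiting time. Their lower bound of 2 came from the TCP acknowledgement problem [2], which has no capacities, and they asked whether capacities make the problem harder.

A real container is limited in several ways at once, for example by weight, volume and floor space. The same is true of a batch of jobs sent to a server. We therefore ask how much harder the problem becomes as a function of the number $d$ of capacity constraints.

We call an algorithm *$c$-competitive* if its expected cost on every instance is at most $c$ times the offline optimum. The instance is fixed independently of the algorithm's random choices, and running time is unrestricted.

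Work following [1] has concentrated on $d=1$. Azar et al. [3] allowed *deferred packing*, in which the contents of a bin are chosen at its release. Without holding costs they obtained ratio 3.951, which Epstein [4] improved to 3.1551. For hard deadlines, Aminian [5] gave a 2-competitive algorithm; see also [6]. Lu, Ren and Liu [7] studied deferred packing with holding costs alone. To our knowledge, no lower bound above 2 that applies to all algorithms has been published for these models, and their multidimensional versions have not been studied.

For classical online vector bin packing, First-Fit has asymptotic ratio at most $d+0.7$ [8], and every algorithm has ratio $\Omega(d^{1-\epsilon})$ for each fixed $\epsilon>0$ [9]; see also [10]. This lower bound carries over if items must be assigned to bins on arrival, as in [1], since the whole input can be presented within a very short time. It does not apply to deferred packing, where the usual rule of balancing delay against opening cost gives $O(d)$. Deferred packing is also related to set cover with delay [11, 12]. The guarantees for that problem depend on the numbers of elements, sets or requests, none of which is bounded in terms of $d$.

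Our main result is that with deferred packing and known delay functions the optimal ratio is $\Theta(\sqrt d)$. The upper bound is deterministic and allows arbitrary delay functions and holding costs. The lower bound holds for randomised algorithms and linear delays with item-dependent rates. If future delay costs are hidden, the optimal ratio is $\Theta(d)$.

The bilinear case of [1] turns out to be exponentially easier. Its optimal ratio is $O(\log d/\log\log d)$, and this is tight when holding costs are zero. For $d=1$ we prove a deterministic lower bound of $2+1/88$. We do not determine the optimal constant in one dimension.

Several ingredients come from earlier work. Balancing is used in [1, 2], earliest-deadline packing with an overflow bin in [5], and periodic batching in [7]. Hidden random choices appear in lower bounds for online colouring [13], the encoding of conflicts by large and tiny vector entries in [14, 9], and nested time scales in [11, 12]. The new feature of our lower bound is that all $k$ time scales share the same $O(k^2)$ coordinates, which is what yields the exponent $1/2$.

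Section 2 defines the model. Sections 3 and 4 treat general and bilinear delay costs, respectively. Section 5 proves the lower bounds, and Section 6 collects the results in Table 1. Appendix A treats hidden delay functions.

## 2. The model

An instance is a finite set of items. Item $j$ has an arrival time $a_j\ge0$, a size $s_j\in[0,1]^d$ and a delay function $D_j$. As in [1], $D_j$ is continuous and non-decreasing, $D_j(0)=0$ and $\sup_x D_j(x)>1$. A set of items is *feasible* if its sizes sum to at most 1 in every coordinate.

At any time $t$, after seeing the arrivals at $t$, an algorithm may *release* feasible sets of waiting items as bins. Releasing $S$ costs

$$1+\sum_{j\in S}D_j(t-a_j)+h\Bigl(t-\min_{j\in S}a_j\Bigr),$$

where $h\ge0$ is a known constant. The three terms are the opening, delay and holding costs. Every item must eventually be released. For $d=1$ the offline problem is that of [1] with unit opening cost. Algorithms that assign items on arrival are a special case, so our lower bounds apply to them too.

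Unless stated otherwise, algorithms are *clairvoyant*: they learn $D_j$ at time $a_j$. A *non-clairvoyant* algorithm sees only the delay accumulated so far.

We write $C_{tot}$ for the cost of the online algorithm. We fix an optimal solution OPT with cost $C^*_{tot}=C^*_B+C^*_D+C^*_H$, split into opening, delay and holding costs. OPT releases item $j$ at time $r_j^*$.

The *load* of item $j$ is $w_j=\|s_j\|_1$, and $w(S)=\sum_{j\in S}w_j$. Delay costs are *bilinear* if $D_j(x)=\rho w_jx$ for a common constant $\rho>0$. Our upper bounds use only the following properties of feasibility:

1. Single items are feasible, and so are subsets of feasible sets.
2. Every set of load at most 1 is feasible.
3. Every feasible set has load at most $d$.

By property 2, any two consecutive bins of a Next-Fit packing have total load above 1. Hence Next-Fit packs any set $S$ into at most $2w(S)+1$ bins. By property 3, the total load $W$ of the instance satisfies

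$$W\le d\,C_B^*. \tag{1}$$

Holding costs can be removed at a constant loss.

**Lemma 2.1.** *A deterministic $c$-competitive algorithm for $h=0$ yields a deterministic $4c$-competitive algorithm for any $h>0$, for the same class of delay functions. Non-clairvoyance is preserved.*

*Proof.* Divide time into half-open epochs of length $1/h$. Run a separate copy of the given algorithm on the items arriving in each epoch. When the epoch ends, release its remaining items in as few bins as possible. This does not increase the opening or delay cost of the copy. Each bin has holding cost at most 1, so holding costs at most double the total.

A bin of OPT with holding cost $H$ contains items from at most $H+2$ epochs. Splitting the bins of OPT by epoch shows that the optima of the epochs, taken with $h=0$, sum to at most $2C_B^*+C_H^*+C_D^*\le2C_{tot}^*$. □

In Sections 3 and 4 we therefore analyse the case $h=0$.

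## 3. Dense-or-Due algorithm

Let $\gamma=\sqrt d$. The *due time* of item $j$ is

$$\delta_j=\min\{t\ge a_j: D_j(t-a_j)\ge w_j/\gamma\},$$

with $\delta_j=\infty$ if there is no such $t$. The item is *due* from time $\delta_j$ onwards.

**Definition 3.1.** *Dense-or-Due (DOD) applies the following rules at every time, in this order.*

1. *While some feasible set of waiting items has load at least $\gamma$, release such a set.*
2. *Let $X$ be the set of waiting due items. If their accumulated delay totals at least 1, sort the other waiting items by increasing due time. Let $Y$ be the shortest prefix of this list with load at least 1, or the whole list if there is no such prefix. Release $X$ using Next-Fit, and release $Y$ in at most two bins.*

Two bins suffice for $Y$ because its load without the last item is below 1. The delay total in Rule 2 is right-continuous and non-decreasing between releases, so the first time it reaches 1 is well defined. Items with $w_j\ge\gamma$ leave on arrival. Any other item that kept waiting would become due and accumulate delay 1. Thus all items are released.

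### 3.1. Properties of DOD

Let $L$ be the set of items $j$ that are still waiting in DOD at time $r_j^*$, after Rule 1 has been exhausted and before Rule 2 is applied. Let $V=\{j:r_j^*\ge\delta_j\}$.

**Lemma 3.2.** $w(L\cup V)\le\gamma C^*_{tot}$.

*Proof.* The items of $L$ in one bin of OPT form a feasible set that Rule 1 left waiting, so their load is below $\gamma$. Hence $w(L)\le\gamma C_B^*$. OPT pays delay at least $w_j/\gamma$ for each $j\in V$, so $w(V)\le\gamma C_D^*$. □

Suppose Rule 2 is applied at times $t_1<\dots<t_n$, releasing $X_i$ and $Y_i$ at time $t_i$. Put $t_0=-\infty$. By the definition of $L$,

$$j\in X_i\cup Y_i\ \text{ and }\ r_j^*\le t_i\quad\Longrightarrow\quad j\in L. \tag{2}$$

**Lemma 3.3.** $n+\sum_i w(X_i)\le(1+\gamma)C^*_{tot}$.

*Proof.* An item $j\in X_i$ has either $r_j^*\le t_i$ or $r_j^*>t_i\ge\delta_j$. Thus $X_i\subseteq L\cup V$. Partition the indices $i$ as follows:

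- $I_1$: OPT releases a bin in $(t_{i-1},t_i]$.
- $I_2$: $i\notin I_1$, and $r_j^*>t_i$ for all $j\in X_i$.
- $I_3$: all other indices.

The intervals are disjoint, so $|I_1|\le C_B^*$. For $i\in I_2$, OPT pays delay at least 1 on $X_i$, so $|I_2|\le C_D^*$.

Let $i\in I_3$. Some $j\in X_i$ has $r_j^*\le t_i$. Since $i\notin I_1$, we have $i>1$ and $a_j\le r_j^*\le t_{i-1}$. So $j$ was waiting at $t_{i-1}$ and was passed over by Rule 2. It follows that $w(Y_{i-1})\ge1$ and that every $j'\in Y_{i-1}$ has $\delta_{j'}\le\delta_j\le t_i$.

If such an item has $r_{j'}^*\le t_{i-1}$, then $j'\in L$ by (2). Otherwise $r_{j'}^*>t_i$, because $i\notin I_1$, and then $j'\in V$. Hence $Y_{i-1}\subseteq L\cup V$.

All the sets $X_i$ and $Y_i$ are disjoint, so $|I_3|+\sum_iw(X_i)\le w(L\cup V)$. Lemma 3.2 completes the proof. □

### 3.2. Bound on DOD competitive ratio

**Theorem 3.4.** *For $h=0$, DOD is $(7\sqrt d+4)$-competitive. Consequently, for every $h\ge0$ there is a deterministic $(28\sqrt d+16)$-competitive algorithm.*

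*Proof.* Let $m$ be the number of bins released by Rule 1. By (1), $m\le W/\gamma\le\gamma C_B^*$. Rule 2 releases at most $3n+2\sum_iw(X_i)$ bins.

Items released no later than their due times have total delay at most $W/\gamma\le\gamma C_B^*$. Now consider one of the $m+n$ rule applications, at time $t$, and the items it releases that have $\delta_j<t$. At all times shortly before $t$ these items were due and remained waiting, so their total delay was below 1. By continuity it is at most 1 at time $t$. The delay cost of DOD is therefore at most $\gamma C_B^*+m+n$.

Adding these bounds and using Lemma 3.3,

$$C_{tot}\le3\gamma C_B^*+4n+2\sum_iw(X_i)\le(7\gamma+4)C_{tot}^*.$$

The second claim follows from Lemma 2.1. □

## 4. Multiscale algorithm

Assume now that delay costs are bilinear, and rescale time so that $D_j(x)=w_jx$. Let $\lambda\ge4$ be the smallest integer with $\lambda^\lambda\ge d$. Then $\lambda=O(\log d/\log\log d)$ as $d\to\infty$.

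Put $p_i=\lambda^{i-\lambda}$ for $0\le i\le\lambda+1$, so that $p_0\le1/d$ and $p_\lambda=1$. Let $e_j^i$ be the smallest multiple of $p_i$ that is at least $a_j$. Then $e_j^0\le\dots\le e_j^\lambda=\lceil a_j\rceil$.

**Definition 4.1.** *For each $i=0,\dots,\lambda$, the Multiscale algorithm holds a round of level $i$ at every multiple $t$ of $p_i$. The participants are the waiting items with $e_j^i=t$. The algorithm releases some of them, choosing the items and their packing to minimise*

$$(\text{number of bins released})+p_{i+1}\cdot(\text{load of the participants kept}). \tag{3}$$

*Items kept in a round of level $\lambda$ join a queue. Whenever the queued items have accumulated total delay 1 since joining, the algorithm flushes the queue, releasing all of it by Next-Fit. Simultaneous rounds are held in increasing order of level, and before any flush.*

**Theorem 4.2.** *For bilinear delay costs and $h=0$, Multiscale is $(2\lambda+5)$-competitive. Consequently, bilinear delay costs admit a deterministic $O(\log d/\log\log d)$-competitive algorithm for every $h\ge0$.*

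*Proof.* Let $x_j=r_j^*-a_j$, and let $F_i$ be the sum of the minima (3) over all rounds of level $i$. One possible choice in such a round is to keep the participants with $x_j>p_i$ and group the others as OPT does. In one bin of OPT, the items with $x_j\le p_i$ arrive within an interval of length $p_i$. They therefore take part in at most two rounds of level $i$. Thus

$$F_i\le2C_B^*+\lambda\sum_{j:\,x_j>p_i}w_jp_i.$$

The periods smaller than $x_j$ sum to at most $2x_j$, so

$$\sum_{i=0}^{\lambda}F_i\le2(\lambda+1)C_B^*+2\lambda C_D^*. \tag{4}$$

Let $Q$ be the set of items that ever join the queue. Let $u_1<\dots<u_f$ be the flush times, and put $u_0=-\infty$. The items flushed at $u_l$ satisfy $\lceil a_j\rceil\in(u_{l-1},u_l]$. If one of them has $\lceil r_j^*\rceil\le u_l$, then this interval contains a rounded-up release time of OPT. This happens for at most $C_B^*$ flushes. For any other flush, summing over its items gives

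$$1=\sum_j w_j(u_l-\lceil a_j\rceil)\le\sum_jw_j(x_j+1).$$

Hence $f\le C_{tot}^*+w(Q)$. The queue incurs delay $f$ and uses at most $f+2w(Q)$ bins. Its total cost is at most $2C_{tot}^*+4w(Q)$.

By (1), the delay accumulated before the rounds of level 0 is at most $p_0W\le C_B^*$. An item kept at level $i<\lambda$ waits at most $p_{i+1}$ for its next round, and this delay is covered by (3). At level $\lambda$, the second terms of (3) sum to $\lambda w(Q)\ge4w(Q)$, which covers the last term of the queue cost. Therefore

$$C_{tot}\le C_B^*+\sum_iF_i+2C_{tot}^*\le(2\lambda+5)C_{tot}^*$$

by (4). Lemma 2.1 gives the second claim. □

## 5. Lower bounds

Speeding up an instance and its delay functions by a large factor preserves opening and delay costs, and makes the holding cost of a given offline solution negligible. So whenever the adversary may choose the delay rates, it suffices to consider $h=0$.

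**Theorem 5.1.** *Let $k\ge2$ be an integer, $d\ge4k^2+k$ and $h\ge0$. Every randomised online algorithm has competitive ratio at least $k/6$, even if all delay functions are linear, with item-dependent rates.*

In the construction, items arrive in groups of $k$ types, one of which is secretly *marked*. An offline solution packs the marked items $k$ to a bin and the others about $k^2$ to a bin. An online algorithm learns which type is marked only from later arrivals, and these conflict with that type.

### 5.1. The instance

Let $R=k^2$ and $\varepsilon=1/(2R)$. Take a complete ordered $R$-ary tree of depth $k$, with the root at depth 0. The *path* of a leaf consists of the $k$ non-root nodes leading to it, including the leaf itself. For a non-root node $v$, let $P(v)$ consist of all left siblings of $v$ and all left siblings of its ancestors. Each non-root node draws $\tau(v)\in\{1,\dots,k\}$ uniformly and independently.

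*Coordinates.* We use $R+k$ *lock* coordinates and $3R$ *key* coordinates. Any further coordinates are zero in all items. Process the non-root nodes in preorder. Node $v$ receives the first lock that is not used by an ancestor or a left sibling.

It also receives $k$ distinct keys $\kappa(v,1),\dots,\kappa(v,k)$, of which $\kappa(v,\tau(v))$ is its *marked key*. These are the first $k$ key coordinates that are none of the following:

- (K1) a key of a proper ancestor of $v$;
- (K2) the marked key of a left sibling of $v$;
- (K3) a key of $k$ different left siblings of $v$.

The three conditions exclude at most $k(k-1)$, $R-1$ and $R-1$ coordinates, respectively. So at least $k$ of the $3R$ keys remain.

*Sizes.* If $v$ has depth $i$ and is the $b$th child of its parent, where $1\le b\le R$, put $\eta(v)=\varepsilon^{(k-i)R+b}$. Then $\eta(v)\le\varepsilon$, and

$$\eta(u)\le\varepsilon\,\eta(v)\quad\text{if $u$ is shallower than $v$ or is a right sibling of $v$.} \tag{5}$$

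Node $v$ has $k$ item types $(v,a)$, for $1\le a\le k$, with $R^{k-i}$ items of each type. The type $(v,\tau(v))$ and its items are *marked*. The size of type $(v,a)$ has the following entries:

- 1 in the lock of $v$, and 0 in the other locks;
- $1-\eta(v)$ in its *own key* $\kappa(v,a)$;
- in each other key coordinate $c$, the maximum of $2\eta(u)$ over all $u\in P(v)$ with marked key $c$, or 0 if there is no such $u$.

By induction in preorder, the keys and sizes of $v$ depend only on the values $\tau(u)$ with $u\in P(v)$. In particular, they do not reveal $\tau(v)$.

*Times.* Let $T_i=R^{-2i}$. The root has time 0. If $v$ has depth $i$ and is the $b$th child of $p$, its time is $t(v)=t(p)+(b-1)T_i$. The items of $v$ arrive at time $t(v)$, listed in order of $a$, and have delay rate $1/T_{i-1}$.

If $p$ has depth $i-1$, then every node below $p$ has its time in

$$[\,t(p),\ t(p)+RT_i)=[\,t(p),\ t(p)+T_{i-1}/R). \tag{6}$$

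It follows that the times of the nodes of any one depth increase strictly from left to right. At depth $i-1$ they are multiples of $T_{i-1}$, so they are at least $T_{i-1}$ apart.

Each depth contributes $kR^k$ items, of which $R^k$ are marked. In total there are $R^{k+1}$ items and $kR^k$ marked items.

### 5.2. Analysis of the instance

**Lemma 5.2.** *A feasible set contains at most one item of each node. For every leaf $x$, it contains at most one marked item in total from the nodes of $P(x)$.*

*Proof.* Items of the same node conflict in its lock. Given two distinct nodes of $P(x)$, we can name them $u$ and $v$ so that $u\in P(v)$. In the marked key of $u$, a marked item of $u$ has entry $1-\eta(u)$. Every item of $v$ has an entry there that is either $1-\eta(v)$ or at least $2\eta(u)$. Both values exceed $\eta(u)$. □

**Lemma 5.3.** *For every choice of $\tau$ there is an offline solution of cost at most $3R^k$ with at most $R$ items in each bin.*

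*Proof.* Consider a set $S$ of at most $R$ items with distinct locks and distinct own keys. Suppose it satisfies the following condition.

(∗) If $c$ is the own key of an item of $S$ from node $v$, if $v'$ is the node of another item of $S$, and if $u\in P(v')$ has marked key $c$, then $\eta(u)\le\varepsilon\eta(v)$.

Then $S$ is feasible. Indeed, each lock has total at most 1. The own key of an item from $v$ has total at most $1-\eta(v)+2R\varepsilon\eta(v)=1$. Every other key has total at most $2R\varepsilon=1$.

*Marked items.* At time $t(x)$, for each leaf $x$, release one marked item from each node on the path of $x$. Their locks are distinct, and their own keys are distinct by (K1).

In (∗), the node $u$ is a left sibling of a node on the path. If $u$ were deeper than $v$, then $v$ would be a proper ancestor of $u$, contrary to (K1). If $u$ had the same depth as $v$, it would be a left sibling of $v$, contrary to (K2). So $u$ is shallower than $v$, and (5) gives (∗). A node of depth $i$ lies on $R^{k-i}$ paths, so these $R^k$ bins contain all marked items.

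*Unmarked items.* Fix a node $p$ of depth $i-1$. Form a bipartite graph between the children of $p$ and the key coordinates. Each unmarked type $(v,a)$ gives an edge joining $v$ to $\kappa(v,a)$. By (K3), all degrees are at most $k$. By König's edge-colouring theorem, the edges of a bipartite graph of maximum degree at most $k$ can be partitioned into $k$ matchings.

Take one item of each type in a matching. These are at most $R$ items, with distinct locks and distinct own keys. In (∗), the node $u$ is either shallower than $v$ or a child of $p$. It is not $v$, because $c$ is an unmarked key of $v$. It is not a left sibling of $v$, by (K2). So (5) again gives (∗).

Release $R^{k-i}$ such bins for each matching when the last child of $p$ arrives. Over all $p$, this uses at most

$$\sum_{i=1}^kR^{i-1}\cdot k\cdot R^{k-i}=R^k$$

bins.

By (6), each item has delay cost at most $1/R$ in this solution. The total delay cost is therefore at most $R^k$. □

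**Lemma 5.4.** *Every deterministic online algorithm has expected cost at least $kR^k/2$.*

*Proof.* At time $t$, call the rightmost leaf $x$ with $t(x)\le t$ the *current* leaf. A node has the same time as its leftmost leaf. Thus the nodes that have arrived are exactly those on the paths of $x$ and of the leaves to its left.

Consider an item of a node $v$ with depth $i$ and parent $p$. Call it *late* if, at its release, the current leaf is not below $p$. A late item is released no earlier than $t(p)+T_{i-1}$. By (6), its delay cost is at least $1-1/R\ge1/2$. If the item is not late and the current leaf is $x$, then $v$ lies on the path of $x$ or in $P(x)$.

Fix a leaf $x$, and condition on $\tau(u)$ for all $u$ outside its path. If $v$ has arrived while $x$ is current, then $P(v)$ is disjoint from that path. The conditioning therefore determines the input seen so far, and hence all bins released while $x$ is current. The values of $\tau$ on the path remain uniform.

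By Lemma 5.2, each of these bins contains at most one marked item from $P(x)$. It also contains at most one item from each of the $k$ nodes on the path, and each such item is marked with probability $1/k$. So, in expectation, the bin contains at most two marked items that are not late.

Let $N$ be the number of bins released and $Z$ the number of late items. Summing over $x$ gives

$$kR^k\le2\,\mathbb E[N]+\mathbb E[Z]\le2\,\mathbb E[C_{tot}].\qquad\square$$

*Proof of Theorem 5.1.* Average Lemma 5.4 over the random choices of the algorithm. For some fixed $\tau$, its expected cost is at least $kR^k/2$. By Lemma 5.3, the optimum is at most $3R^k$. □

Replicating every item scales both bounds by the same factor, so the theorem also holds for the asymptotic competitive ratio. Together, Theorems 3.4 and 5.1 give the optimal ratio $\Theta(\sqrt d)$. They also settle the order of the ratio for arbitrary compatibility rules.

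**Corollary 5.5.** *Suppose the feasible sets form an arbitrary family that contains all single items, is closed under taking subsets and has at most $K$ items per set. If algorithms can test the feasibility of sets of arrived items, then the optimal competitive ratio over such families is $\Theta(\sqrt K)$, with or without randomisation.*

*Proof.* With $w_j=1$ for all $j$, properties 1–3 hold with $K$ in place of $d$, so Theorem 3.4 applies. For the lower bound, take $k=\lfloor\sqrt K\rfloor$ above and additionally forbid sets of more than $R$ items. Lemmas 5.2–5.4 remain valid. □

### 5.3. Bilinear delay costs

**Theorem 5.6.** *Let $k\ge3$ be an integer and $d\ge k^{4k}$. For bilinear delay costs and $h=0$, every randomised online algorithm has competitive ratio at least $k/6$. The optimal ratio in this case is thus $\Theta(\log d/\log\log d)$.*

*Proof.* Each item of Section 5.1 has load at most $2+3R\cdot2\varepsilon=5$. Add $5R^{2k-1}$ coordinates. Give each item of depth $i$ equal entries in them, chosen so that its load becomes exactly $5R^{2(i-1)}$. Its delay rate is then one fifth of its load, so the costs are bilinear. Any other constant $\rho$ is obtained by rescaling time.

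The new entries are at most $1/R$, so the solution of Lemma 5.3 remains feasible. They create no new feasible sets and reveal nothing further about $\tau$, so Lemma 5.4 still holds. The dimension used is at most $5R+5R^{2k-1}\le R^{2k}=k^{4k}$. Theorem 4.2 gives the matching upper bound. □

### 5.4. One dimension

Theorem 5.1 improves on 2 only for large $d$. For $d=1$ we combine the adaptive adversary for TCP acknowledgement [2] with a forced packing error.

**Theorem 5.7.** *For $d=1$ and any $h\ge0$, every deterministic online algorithm has competitive ratio at least $2+1/88$, even for linear delays with item-dependent rates.*

*Proof.* Let $\xi>0$ be small. We use *cargo* items of delay rate $\xi$, and *probes* of size zero, where probe $i$ has rate $\xi^{1-i}$. Probe 1 arrives at time 0. Probe $i+1$, if issued, arrives $\xi^i$ time units after the algorithm releases probe $i$. So the algorithm puts all probes in different bins. Let $\theta_i$ be the delay cost it pays for probe $i$, and put $g_i=\max(1-\theta_i,0)$.

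We will issue at most 11 probes and 5 cargo items, so the optimum is at most 16. If the delay cost of a probe reaches 48, we stop with ratio at least 3. Otherwise, keeping a cargo item until the last arrival costs $O(\xi)$, and keeping probe $i$ until then costs at most $\theta_i+O(\xi)$. We omit the $O(\xi)$ terms and let $\xi\to0$ at the end.

Cargo of sizes $0.4$, $0.4$ and $0.7$ arrives with probe 1. More cargo arrives with probe 2.

- If the bin of probe 1 contained the item $0.7$, issue an item of size $0.3$ and put $n=2$. Offline, the cargo can be packed as $\{0.4,0.4\}$, $\{0.7,0.3\}$.
- Otherwise, issue two items of size $0.6$ and put $n=3$. Offline, the cargo can be packed as $\{0.7\}$, $\{0.4,0.6\}$, $\{0.4,0.6\}$.

Besides the bin of probe 1, the algorithm needs $n$ bins: for $0.4,0.4,0.3$ in the first case, and for $0.7,0.6,0.6$ in the second.

Issue probes up to probe $n$. If $g_1,\dots,g_n\le1/4$, stop. Releasing the listed bins at the arrivals of the probes costs $n$, whereas the algorithm pays at least $n+1+3n/4$. The ratio is at least $25/12$.

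Otherwise continue past probe 7. Let $J$ consist of two indices in $\{4,5,6,7\}$ with the smallest values $g_i$. For $M\ge8$ define

$$A_M=\sum_{i<M,\ i\notin J}g_i-\sum_{i\in J}g_i,$$

so that $A_8\ge1/4$. Stop at the first $M\ge8$ with $A_M-g_M\ge1/8$. If we do not stop at $M$, then $A_{M+1}-1/8>2(A_M-1/8)$. Since $g_M\le1$, we stop at some $M\le11$.

Offline, release a bin on the arrival of each probe in $J\cup\{M\}$. These three bins carry all the cargo. Release any other probe at once if $\theta_i>1$, and otherwise put it in the last bin. The cost is at most

$$U=3+\sum_{i<M,\ i\notin J}(1-g_i)\le11.$$

The algorithm pays at least $\sum_{i\le M}(2-g_i)=2U+A_M-g_M\ge2U+1/8$. □

## 6. Conclusions and further work

We have determined, up to constant factors, how the competitive ratio of bin packing with delay and holding costs depends on the number of capacity constraints under deferred packing. Table 1 summarises the bounds. Reaching $\sqrt d$ for general delay costs requires both deferred packing and knowledge of future delay costs.

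| packing | delay costs | optimal ratio | source |
|---|---|---|---|
| deferred | arbitrary or linear, known | $\Theta(\sqrt d)$ | Theorems 3.4, 5.1 |
| deferred | bilinear, $h=0$ | $\Theta(\log d/\log\log d)$ | Theorems 4.2, 5.6 |
| deferred | arbitrary, hidden | $\Theta(d)$ | Theorem A1 |
| on arrival | any of the above | $\Omega(d^{1-\epsilon})$ | [9] |

Table 1: Competitive ratios in $d$ dimensions. In the first three rows, the upper bounds are deterministic and the lower bounds allow randomisation.

The proof of Theorem 5.1 relies on entries close to 1. It would be useful to know whether the ratio becomes polylogarithmic in $d$ when all entries are small. Both of our algorithms solve hard static packing problems, and we have not studied what is achievable efficiently. The optimal clairvoyant ratio for $d=1$, and the layered model proposed in [1] in which bins are packed into larger bins, are also left for further work.

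## Appendix A.

We show that deferred packing alone does not remove the linear dependence on $d$.

**Theorem A1.** *For every $h\ge0$, the optimal competitive ratio of non-clairvoyant algorithms is $\Theta(d)$, with or without randomisation.*

*Proof.* By Lemma 2.1 and the remark opening Section 5, we may take $h=0$.

For the upper bound, use the balancing rule of [2, 3]: release all waiting items by Next-Fit whenever their total delay reaches 1. Suppose this happens $f$ times. In each period ending with such a flush, OPT either releases a bin or pays delay at least 1 on the flushed items. So $f\le C^*_{tot}$. By (1), the cost is at most $2f+2W\le(2d+2)C^*_{tot}$.

For the lower bound, use $d$ consecutive phases, each consisting of $d$ steps $[t,t+1)$. At the start of phase $c$, there arrive $d^2$ items with entry $1/d$ in coordinate $c$ and zeros elsewhere. In each step one of these $d^2$ items is drawn uniformly and independently, and its delay function rises linearly by 1 during the step. Delay functions are otherwise constant until time $d^2$, after which they all rise at rate 1.

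An offline solution releases the items that will be drawn in a phase as one bin at the start of that phase. It releases all remaining items in $d$ bins at time $d^2$. Its cost is at most $2d$.

Let $C$ be the cost that a deterministic algorithm incurs during one phase. It releases at most $dC$ of that phase's items during the phase. Its actions up to and including the start of a step are independent of that step's draw. So the drawn item is still waiting with probability at least $1-\mathbb E[C]/d$. In that event the algorithm pays at least 1 during the step, either for a bin or for delay.

Hence $\mathbb E[C]\ge d-\mathbb E[C]$, and the expected total cost is at least $d^2/2$. Averaging as in Theorem 5.1 gives ratio at least $d/4$ for randomised algorithms. □
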